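# How Many Points Should Open a Cluster? Tight Ratios for Online Non-Centroid Clustering with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In online non-centroid clustering with delays, points arrive i.i.d. in a finite metric space and are assigned to clusters of prescribed size, at a cost for both distance and waiting. Only the points that open a cluster have to wait for one another. We call their number the *quorum* and determine its effect on the optimal ratio-of-expectations. For clusters of size $s$ and any quorum $2\le h\le s$, the optimal ratio over all metrics and unknown distributions lies between $\Gamma-O(\log\Gamma)$ and $\Gamma+O(1)$, where
$$\Gamma=\frac{h^2}{2}\left(\frac{s}{(h-1)!^2}\right)^{1/(h-1)}=\Theta\big(s^{1/(h-1)}\big).$$
The ratio is therefore bounded exactly when $h=\Omega(\log s)$. For every $h$ and all sufficiently large $s$, our deterministic algorithm is *exactly* optimal. When pairs open clusters, the optimal ratio is $s-1+\sqrt{s(s-2)}$ for all $s\ge252$. This expression is a lower bound for every $s$, which rules out the size-independent guarantee previously stated for this setting.

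## 1 Introduction

Many online games start a session once a few compatible players are present, and fill the remaining seats as others log in. The players who start the session wait for each other, while those who fill it do not wait at all. The platform decides how many players a session needs in order to start. We study how this decision affects the cost of not knowing the future.

Cohen [7] recently introduced a model for such problems. Points arrive from an unknown distribution over a finite metric space and must be placed in clusters of prescribed sizes. Two points in the same cluster incur their distance plus their waiting times. The algorithm of [7], DGreedy, opens each cluster with two pending points and adds later points one by one. This gradual growth separates the model from matching with delays, where a group is formed in a single step. We treat the number of points needed to open a cluster as a parameter, the *quorum* $h$, and ask: *what is the best ratio-of-expectations for quorum $h$ and cluster size $s$?*

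The quorum matters because only an $h/s$ fraction of the points have to open clusters. An offline solution can give this role to points that happen to arrive in short bursts. An online algorithm learns that a burst has begun only by letting points wait.

**Contributions.** Let $R(h,s)$ be the optimal worst-case ratio-of-expectations. We give one deterministic algorithm, Recruit, which does not know the distribution. Our lower bounds hold even for randomized algorithms that do know it. Theorem 6 states the following.

1. **Every quorum.** We have $\Gamma-O(\log\Gamma)\le R(h,s)\le\Gamma+O(1)$, with absolute constants. The leading term is $2s$ for pairs and $\frac94\sqrt s$ for triples. A logarithmic quorum is necessary and sufficient for a constant ratio.
2. **Exact optimality.** If $s\ge(126h)^{h-1}$, then Recruit attains $R(h,s)$, and no metric space is harder than a single location.
3. **Pairs.** We have $s-1+\sqrt{s(s-2)}\le R(2,s)\le2\max\{s,8\}$. The first inequality is an equality for $s\ge252$.

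Theorem 3 of [7] states a ratio of $8/(1-e^{-2})\approx9.25$ for DGreedy whenever the cluster sizes are equal. Our lower bound shows that no algorithm which opens clusters with pairs has this ratio once $s\ge6$. Remark 1 locates the discrepancy. Finally, we extend the upper bound in item 1 to unequal sizes, and show that without a quorum a finite ratio can be impossible.

## 2 Related Work

Matching with delays, the case $h=s=2$, is due to Emek et al. [8]. Under adversarial arrivals no constant ratio is possible [5], and Ahmadian et al. [1] give a deterministic $O(\log n)$-competitive algorithm for $n$ requests. The case $h=s$ is a form of $s$-way matching with delays [9, 12], for which [1] obtains $O(s\log n)$ with sum-of-pairs costs. None of these problems lets a point join an existing group. Late connections are allowed in the facility location model of Bienkowski et al. [6], but there a facility is opened by paying a fee, not by gathering points.

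Besides [7], the closest work is that of Mari et al. [11], who obtain constant ratios for matching with delays under Poisson arrivals. As they do, we compare both the online and the offline cost with a radius attached to each location, and we use their two-sided extension of the arrival sequence. Their offline bound charges every point for its cheapest partner in space and time. That charge is unavailable here, because most points need not wait. Ascher et al. [4] study i.i.d. matching on the line without delay costs, which resembles the case $h=1$, $s=2$. They too learn a partition of the space from a prefix of the input.

Our radii and our choice of centers are those of Mettu and Plaxton [13]. Lemma 4 is a version of their analysis that pays each opening cost only once, in the spirit of Archer et al. [3]. The recursion in Lemma 2 is the standard one for maximum-weight partial matchings on trees; see [2].

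## 3 Preliminaries

Let $(\mathcal X,d)$ be a finite metric space, and let $p_x\ge0$ satisfy $P:=\sum_xp_x\in(0,1]$. Independently in each round, one point arrives at $x$ with probability $p_x$, and no point arrives with probability $1-P$. Arrivals stop after $n$ points. Point $i$ has location $\ell_i$ and arrival time $t_i$. We write $p(Y)=\sum_{y\in Y}p_y$ and $a_+=\max\{a,0\}$. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

The points must be assigned irrevocably to $k$ clusters. Unless stated otherwise, all clusters have size $s$, so $n=ks$. If point $i$ waits $w_i$ rounds before it is assigned, the total cost is
$$\sum_C\sum_{\{i,j\}\subseteq C}\big[d(\ell_i,\ell_j)+w_i+w_j\big]=\sum_C\Big[D(C)+(|C|-1)\sum_{i\in C}w_i\Big],$$
where $D(C)$ is the sum of the pairwise distances in $C$. This is the model of [7].

A **quorum** of $h$ requires that the first assignment to each cluster places at least $h$ points in it in the same round. The cluster is then *open*, and further points may join it at any time. The rule binds online and offline solutions alike. Until Section 6.2 we assume $2\le h\le s$.

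Let $\mathcal A(\mathcal I)$ and $\mathrm{Opt}(\mathcal I)$ be the expected costs of an online algorithm $\mathcal A$ and of the offline optimum. The *ratio-of-expectations* of $\mathcal A$ is $\limsup_{n\to\infty}\mathcal A(\mathcal I)/\mathrm{Opt}(\mathcal I)$. We write $\mathrm{RoE}(\mathcal A)$ for its supremum over all metric spaces and distributions, and set $R(h,s)=\inf_{\mathcal A}\mathrm{RoE}(\mathcal A)$. An algorithm knows the metric and the cluster sizes, but not $p$. Asymptotic notation in $n$ treats all other parameters as fixed. Put
$$\theta_0=\Big(\frac{(h-1)!^2}{s}\Big)^{1/(h-1)},\qquad\Gamma=\Gamma(h,s)=\frac{h^2}{2\theta_0}.$$
Since $h/e\le(h-1)!^{1/(h-1)}\le h/2$, we have
$$2s^{1/(h-1)}\le\Gamma\le\tfrac{e^2}{2}s^{1/(h-1)}.\tag{1}$$

In each cluster $C$, fix a set $F_C$ of $h$ points from its first assignment, called its *founders*. For a set $G$ of $g$ points with consecutive time gaps $v_1,\dots,v_{g-1}$, let
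$$W(G)=\sum_{i\in G}\big(\max_{j\in G}t_j-t_i\big)=\sum_{j<g}jv_j.$$
Let $\Delta(C)$ be the diameter of $C$. Applying the triangle inequality to a diametral pair and each other member gives $D(C)\ge(|C|-1)\Delta(C)$. The cost of $C$ is therefore at least
$$\mathrm{lb}(C):=D(C)+(|C|-1)W(F_C)\ \ge\ (|C|-1)\big[\Delta(C)+W(F_C)\big].\tag{2}$$

**Observation 1 (Poisson time).** *Replace round $t$ by the time $E_1+\dots+E_t$, where the $E_j$ are independent exponentials of mean one. The input becomes the first $n$ points of a Poisson process with rate $p_x$ at each $x$. Given the original input, the new value of each $W(G)$ has the old value as its mean.*

To bound $\mathrm{Opt}(\mathcal I)$ from below, it thus suffices to bound $\sum_C\mathrm{lb}(C)$ in Poisson time, simultaneously for all choices of clusters and founders. We will use the identity
$$\int_{\mathbb R_+^{g-1}}\Big(\tau-\sum_{j<g}jv_j\Big)_+dv=\frac{\tau_+^g}{g\,(g-1)!^2},\tag{3}$$
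which follows by rescaling the coordinates and integrating over a simplex.

**Lemma 1.** *Fix a point $i$, an integer $g\ge1$, a real $\tau$, a set $Y\subseteq\mathcal X$ and a function $f:\mathcal X\to\mathbb R_{\ge0}$. Let $G$ range over the $g$-sets that contain $i$ and whose other members lie in $Y$. In Poisson time,*
$$\mathbb E\Big[\sum_G\Big(\tau-\sum_{j\in G\setminus\{i\}}f(\ell_j)-W(G)\Big)_+\,\Big|\,\ell_i=x\Big]\le\frac1{(g-1)!^2}\sum_{y\in Y^{g-1}}\Big(\prod_jp_{y_j}\Big)\Big(\tau-\sum_jf(y_j)\Big)_+^g.$$

*Proof.* Extend the sequence in both directions by independent gaps and locations. Seen from $i$, the other points then form a Poisson process on the whole line, and the sum can only grow. For a Poisson process, the expected sum of a nonnegative function over ordered tuples of distinct points is its integral against the product intensity [10, Chapter 4]. Passing to unordered tuples divides by $(g-1)!$. Each of the $g!$ time orders of $G$ contributes an integral of the form (3). ∎

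## 4 A Lower Bound for Every Online Algorithm

The hard instance has a single location. We first define and evaluate its ratio, and then show that no algorithm does better.

### 4.1 The Single-Location Ratio

Take the first $N$ points of a Poisson process of rate one. For a reward $\theta\ge0$, let $V_N(\theta)$ be the maximum of $\sum_{F\in\mathcal F}(\theta-W(F))$ over all families $\mathcal F$ of disjoint $h$-sets. Put $\psi_N(\theta)=\mathbb E[V_N(\theta)]/N$.

The sequence $\mathbb E[V_N(\theta)]$ is superadditive and at most $N\theta/h$, so $\psi_N$ converges to $\psi:=\sup_N\psi_N$. All these functions are convex, are 1-Lipschitz and vanish at $0$. In particular, the convergence is uniform on bounded intervals. Define
$$\mu=\sup_{\theta\ge0}\big(\theta-s\psi(\theta)\big),\qquad\Lambda=\Lambda(h,s)=\binom h2\Big/\mu.$$
Here $\mu$ will be the offline waiting time per cluster at rate one, and $\binom h2$ the online one.

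Grouping consecutive points shows that
$$\psi_N(\theta)\ge\frac1h\Big(\theta-\binom h2\Big)\quad\text{whenever }h\mid N.\tag{4}$$
Lemma 1 gives $\psi(\theta)\le\theta^h/(h(h-1)!^2)$. These two bounds imply $\frac{h-1}h\theta_0\le\mu\le\binom h2$, that is, $1\le\Lambda\le\Gamma$.

**Lemma 2.** $\Lambda(2,s)=s-1+\sqrt{s(s-2)}$.

*Proof.* Some optimal family consists of consecutive pairs: re-pair the used points in time order, and then shrink each pair. Hence $X_j=V_j-V_{j-1}\in[0,\theta]$ satisfies
$$X_{j+1}=(\theta-X_j-E_j)_+,$$
where the gap $E_j$ is exponential and independent of $X_j$. Direct integration gives $\mathbb E[(a-E_j)_+^2+2(a-E_j)_+]=a^2$ for $a\ge0$. Therefore
$$\mathbb E[X_{j+1}^2]+2\mathbb E[X_{j+1}]=\theta^2-2\theta\,\mathbb E[X_j]+\mathbb E[X_j^2].$$
Summing over $j$ yields $\psi(\theta)=\theta^2/(2(1+\theta))$. With $w=1+\theta$,
$$\mu=\sup_{w\ge1}\Big(s-1-\frac{(s-2)w}2-\frac s{2w}\Big)=s-1-\sqrt{s(s-2)}.$$
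Its reciprocal is $s-1+\sqrt{s(s-2)}$. ∎

**Lemma 3.** *Suppose $\Gamma\ge60$. Put $\eta=(1+9\ln(1+\Gamma))/\Gamma$ and $\beta=e^\eta$. The supremum defining $\mu$ is attained at some $\theta^*\le2\beta\theta_0$, and $\mu\le\beta\frac{h-1}h\theta_0$. Consequently,*
$$\Lambda\ge\Gamma/\beta\ge\Gamma-1-9\ln(1+\Gamma).$$

*Proof.* Call a window of $h$ consecutive points *isolated* if the gaps just before and just after it both exceed its time span. If two distinct windows overlap, each contains one of the outer gaps of the other. If both were isolated, each would have a larger span than the other. Isolated windows are therefore disjoint, and using those with $W<\theta$ gives
$$\psi(\theta)\ge\int_{\mathbb R_+^{h-1}}\Big(\theta-\sum_jjv_j\Big)_+e^{-3\sum_jv_j}\,dv.$$

Let $J=(h-1)/\Gamma$. Replacing each coefficient $j$ by $j+J$ decreases the integral. Under the density proportional to $(\theta-\sum_j(j+J)v_j)_+$, the mean of $v_j$ is $\theta/((h+1)(j+J))$. By (3) and Jensen's inequality,
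$$\psi(\theta)\ge\frac{\theta^h}{h(h-1)!^2}\exp\Big(-\sum_{j<h}\ln\Big(1+\frac Jj\Big)-\frac{3\theta}{h+1}\sum_{j<h}\frac1{j+J}\Big).$$
Comparison with integrals over $[0,h-1]$ bounds the two sums by $J(1+\ln(1+\Gamma))$ and $\ln(1+\Gamma)$. For $\theta\le4\theta_0$ we also have $3\theta/(h+1)\le8J$. Thus
$$\theta-s\psi(\theta)\le\theta-\frac\theta h\Big(\frac\theta{\beta\theta_0}\Big)^{h-1}\qquad(0\le\theta\le4\theta_0).$$

Since $\Gamma\ge60$, we have $\beta\le2$. The right side is nonpositive at $2\beta\theta_0$. The left side is concave and vanishes at $0$, so it is nonpositive from $2\beta\theta_0$ on. Finally, the right side is maximized at $\beta\theta_0$, where it equals $\beta\frac{h-1}h\theta_0$. ∎

### 4.2 The Lower Bound

**Theorem 1.** *If $s>h$, every online algorithm $\mathcal A$ has $\mathrm{RoE}(\mathcal A)\ge\Lambda(h,s)$, even if it is randomized and knows the distribution.*

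*Proof.* Take one location with arrival probability $p<1$. The total cost is $s-1$ times the total waiting time.

*Online cost.* Let $Q_t$ be the number of pending points at the end of round $t$, so that $\sum_iw_i=\sum_tQ_t$. The $j$-th founder of a cluster finds at least $j-1$ pending points when it arrives. Whatever the past, a point arrives in the next round with probability at most $p$. Hence
$$k\binom h2\le\mathbb E\Big[\sum_iQ_{t_i-1}\Big]\le p\,\mathbb E\Big[\sum_iw_i\Big].\tag{5}$$

*Choosing a reward.* Fix a multiple $N$ of $h$. For each $\theta>0$, almost surely all optimal families for $V_N(\theta)$ have the same cardinality, since a tie would make a linear form in the gaps equal to a nonzero constant. The expected cardinality is therefore continuous in $\theta$. Its limits are $0$ and $N/h$, so it equals $N/s$ at some $\theta_N$.

At this reward, the optimal family has expected total waiting time $\frac Ns\mu_N$, where $\mu_N=\theta_N-s\psi_N(\theta_N)$. Since $\mu_N\ge0$, (4) gives $\theta_N\le\frac s{s-h}\binom h2$. Uniform convergence then yields $\limsup_N\mu_N\le\mu$.

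*Offline cost.* Generate the gaps between arrivals as $\lceil E_i/\ln\frac1{1-p}\rceil\le E_i/p+1$, using an infinite sequence of independent exponentials $E_i$ of mean one. Fix $\epsilon\in(0,1)$ and let $k_0=\lceil\epsilon k\rceil$.

Open $k_0$ clusters with the first $hk_0$ points, in consecutive groups. Cut the later points into blocks of $N$. In each block, take the optimal family for the reward $\theta_N$ and the gaps $E_i$. Use its sets as founders, until $k$ clusters have been opened. Every other point joins an open cluster on arrival.

Let $Z_b$ be the total number of sets in the families of the first $b$ blocks. By the strong law of large numbers, with probability $1-o(1)$,
$$Z_b\ge\frac{bN}s-\frac{\epsilon k}{2s}\qquad\text{for all }b\le n.$$
On this event, and for large $k$, the clusters opened before block $b+1$ have total size at least $\min\{n,\,hk_0+(b+1)N\}$. So every joining point finds a place, and all $k$ clusters are opened before the block that contains point $n$.

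If the event fails, use consecutive groups of $s$ points instead. Their total waiting time is at most $st_n$, which contributes $o(n)$ in expectation by the Cauchy–Schwarz inequality.

Rounding the gaps adds at most $hN$ to the waiting time of each founder set. The expected offline waiting time is thus at most
$$\frac1p\Big(k_0\binom h2+k\mu_N\Big)+khN+o(n).$$
By (5), the ratio-of-expectations is at least $\binom h2\big/\big(\epsilon\binom h2+\mu_N+phN\big)$. Let $\epsilon,p\to0$, and then $N\to\infty$. ∎

## 5 An Optimal Algorithm

For each location $x$, define its *radius* $r_x>0$ and its *rate* $q_x$ by
$$\sum_yp_y\big(r_x-d(x,y)\big)_+=\frac h8,\qquad q_x=\frac h{8r_x}=\sum_yp_y\Big(1-\frac{d(x,y)}{r_x}\Big)_+.\tag{6}$$
The radius is unique and depends continuously on $p$. By the triangle inequality, $|r_x-r_y|\le d(x,y)$. We compare both the online and the offline cost with
$$L=\frac{4(h-1)}P\sum_xp_xr_x.$$

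> **Algorithm 1: Recruit**
>
> *Learning.* Fill $\lceil\sqrt k\rceil$ clusters with consecutive arrivals, opening each when its last member arrives. Let $\hat p_x$ be the observed number of arrivals per round at $x$. Compute radii $\hat r_x$ from $\hat p$.
>
> *Cells.* Start with $S=\emptyset$. Scan the locations by nondecreasing $\hat r_x$, and add $x$ to $S$ if $d(x,S)>2\hat r_x$. Partition $\mathcal X$ into *cells* by assigning each location to a nearest center in $S$.
>
> *Assignment.* When a point arrives at a location $x$ in cell $A$, apply the first rule that fits.
>
> 1. If $A$ is recruiting for a cluster, the point becomes one of its founders. Once there are $h$ founders, open the cluster with them and stop recruiting.
> 2. If an open cluster with *home* $x$ has a free place, the point joins it.
> 3. If an unreserved cluster remains, reserve it with home $x$ and make the point its first founder. Cell $A$ starts recruiting for it.
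> 4. Otherwise, stop applying these rules and wait until all points have arrived. Pending founders keep their clusters, and the other unassigned points fill the remaining places arbitrarily.

Each location is the home of at most one unfinished cluster. If rule 4 is never reached, all $n$ points obtain places, so all clusters are full. This gives the following.

**Observation 2.** *Recruit outputs a feasible clustering. If rule 4 is reached, at most $s|\mathcal X|$ points are pending or yet to arrive.*

**Geometric Interpretation.** A cluster gathers its founders from a whole cell, which keeps their wait short. All its later members share one location, which keeps its distance cost small. Each additional cell creates another queue of waiting founders, so choosing the cells is a facility location problem.

### 5.1 Upper Bounding Recruit's Total Cost

The relevant facility location objective is
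$$\Phi_p(S)=\binom h2|S|+2(h-1)\sum_yp_y\,d(y,S).$$

**Lemma 4.** *If the scan in Algorithm 1 uses the radii of $p$, then $\Phi_p(S)\le4(h-1)\sum_yp_yr_y$.*

*Proof.* Distinct centers satisfy $d(c,c')>2\max\{r_c,r_{c'}\}$, so the balls $B(c,r_c)$ are disjoint. By (6),
$$\frac{\Phi_p(S)}{4(h-1)}=\sum_yp_y\Big[\sum_{c\in S}\big(r_c-d(c,y)\big)_++\frac12d(y,S)\Big].$$
We show that the bracket is at most $r_y$. The scan provides a center $c'$ with $r_{c'}\le r_y$ and $d(y,c')\le2r_y$. This settles the case where $y$ lies in none of the balls.

If $y\in B(c,r_c)$, the bracket is at most $r_c-d(c,y)/2$. When $c=c'$, this is at most $r_y$. Otherwise $2r_c<d(c,c')\le d(c,y)+2r_y$, which gives the same conclusion. ∎

**Theorem 2.** *If all cluster sizes lie in $[h,s]$, then $\mathrm{Recruit}(\mathcal I)\le\frac{s-1}s\,nL+o(n)$.*

*Proof.* Learning costs $O(\sqrt n)$ in expectation. By Observation 2, the waiting after rule 4 is reached, and the distances involving the points it assigns, cost $O(1)$ in expectation. We bound the remaining cost given the learning phase.

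Fix a cell $A$ with $p(A)>0$. Let $\delta_i=d(\ell_i,S)$, and let $\bar\delta_A$ be its mean for an arrival in $A$. Let $U_A$ be the sum of $|C|-1$ over the clusters reserved in $A$. At most $s|\mathcal X|$ of their places are unfilled, so
$$\mathbb E[U_A]\le\frac{s-1}s\cdot\frac{n\,p(A)}P+O(1).$$

Given the history up to a reservation, its founders wait at most $\sum_{j<h}j/p(A)$ rounds in total, in expectation. The expected delay cost of $A$ is thus at most $\binom h2\mathbb E[U_A]/p(A)$.

Call a point a *recruit* if rule 1 handles it, and *local* if rule 2 or 3 does. The local points of a cluster share a location. Any other pair $i,j$ in the cluster is at distance at most $\delta_i+\delta_j$. The distance cost of $C$ is therefore at most
$$(|C|-1)\sum_{i\in C\text{ recruit}}\delta_i+(h-1)\sum_{i\in C\text{ local}}\delta_i.$$
Whether the next arrival in $A$ is a recruit, and for which cluster, is determined before its location is drawn. A cluster has at most $h-1$ recruits and at most $|C|-1$ local points. So the expected distance cost of $A$ is at most $2(h-1)\bar\delta_A\mathbb E[U_A]+O(1)$.

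Summing over the cells gives $\frac{s-1}s\frac nP\Phi_p(S)+O(1)$. Now $\hat p\to p$ in probability, and $\Phi_p$ is bounded. Lemma 4 applied to $\hat p$, together with the continuity of the radii, yields $\mathbb E[\Phi_p(S)]\le PL+o(1)$. ∎

### 5.2 Lower Bounding the Optimal Total Cost

We work in Poisson time. Each point receives a *price* that depends on its location. We show that a cluster costs at least the prices of its members, less a bonus for founders that arrive unusually close together. It then remains to bound the expected bonuses. The method is simplest for pairs.

**Theorem 3.** *Let $h=2$ and $\bar s=\max\{s,8\}$. Then $\mathrm{Opt}(\mathcal I)\ge\frac{s-1}s\cdot\frac{nL}{2\bar s}$.*

*Proof.* The price $\pi(x)=4r_x/\bar s$ is $\frac12$-Lipschitz. Put
$$b_i=\sum_{j\ne i}\Big(\pi(\ell_i)-\tfrac12d(\ell_i,\ell_j)-W(\{i,j\})\Big)_+.$$
For a founder $i$ and a member $j$ of $C$,
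$$\pi(\ell_j)\le\pi(\ell_i)+\tfrac12\Delta(C)\le\Delta(C)+W(F_C)+b_i.$$
Average over the two founders, and sum over members and clusters. By (2),
$$\frac s{s-1}\sum_C\mathrm{lb}(C)\ge\sum_i\Big(\pi(\ell_i)-\frac s2b_i\Big).$$
Since $\pi(x)\le r_x/2$, Lemma 1 and (6) give
$$\mathbb E[b_i\mid\ell_i=x]\le\sum_yp_y\big(\pi(x)-\tfrac12d(x,y)\big)_+^2\le\pi(x)^2q_x=\frac{\pi(x)}{\bar s}.$$
Each point thus contributes at least half its price in expectation, and the expected price is $L/\bar s$. ∎

For large $h$, a sum over all possible founder sets overcounts, because a distant but busy region offers many interchangeable points. We therefore count only nearby founders and charge each of the others a fixed amount. Define
$$z_i=\min_{F\ni i,\ |F|=h}\Big[W(F)+\frac15\sum_{j\in F}d(\ell_i,\ell_j)\Big].$$

**Lemma 5.** *If $\tau=\xi hr_x$ with $0<\xi\le1/100$, then*
$$\mathbb E[(\tau-z_i)_+\mid\ell_i=x]\le\frac{\tau^hq_x^{h-1}}{(1-\xi)(h-1)!^2}.$$

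*Proof.* Let $Y=B(x,4r_x/5)$. Let $G$ be the part of a minimizing set $F$ that lies in $Y$, and put $g=|G|$. Each member of $F\setminus G$ adds at least $4r_x/25$ to $z_i$. If $g\le3h/4$, then $z_i\ge hr_x/25>\tau$, so only $g>3h/4$ matters.

For each such $g$, apply Lemma 1 with $f(y)=d(x,y)/5$ and threshold $\tau-4r_x(h-g)/25$. For $a\ge0$,
$$(\tau-a)_+^g\le\tau^ge^{-ga/\tau}\le\tau^g\exp\Big(-\frac{3a}{4\xi r_x}\Big),$$
so the sum over locations factorizes. Since $e^{-15v}\le1-v$ on $[0,4/5]$, each factor satisfies
$$\sum_{y\in Y}p_y\exp\Big(-\frac{3d(x,y)}{20\xi r_x}\Big)\le q_x.$$
The contribution of $g$ is therefore at most
$$T_g=\frac{\tau^gq_x^{g-1}}{(g-1)!^2}\exp\Big(-\frac{3(h-g)}{25\xi}\Big).$$
As $\tau q_x=\xi h^2/8$ and $\xi\le1/100$, we have $T_{g-1}/T_g\le(8/\xi)e^{-3/(25\xi)}\le\xi$. The contributions sum to at most $T_h/(1-\xi)$. ∎

**Theorem 4.** *Let $s\ge h$ be a real number with $\Gamma=\Gamma(h,s)\ge800$. If all cluster sizes lie in $[h,s]$, then $\mathrm{Opt}(\mathcal I)\ge nL/(\Gamma+61)$.*

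*Proof.* Let $\varepsilon=4/\Gamma\le1/200$. Use the price $\pi(x)=\varepsilon hr_x=\theta_0/q_x$, and write $\pi_i=\pi(\ell_i)$.

Consider a cluster $C$ of size $m$ with founders $F$. Clearly $\sum_{i\in F}\sum_{j\in C}d(\ell_i,\ell_j)\le2D(C)$. Averaging the Lipschitz bound for $\pi$ over $F$, and the triangle inequality over $C$, gives
$$\sum_{j\in C}\pi_j\le\frac mh\sum_{i\in F}\pi_i+2\varepsilon D(C),\qquad\sum_{i\in F}\sum_{j\in F}d(\ell_i,\ell_j)\le\frac{4h}mD(C).$$
Since $1-2\varepsilon\ge4/5$, these inequalities imply
$$\sum_{j\in C}\pi_j-\mathrm{lb}(C)\le\frac1h\sum_{i\in F}\big[m\pi_i-(m-1)z_i\big].$$
The bracket is affine in $m\in[h,s]$. Hence $\sum_C\mathrm{lb}(C)\ge\sum_i(\pi_i-b_i)$, where
$$b_i=\frac1h\big(s\pi_i-(s-1)z_i\big)_++\frac1h\big(h\pi_i-(h-1)z_i\big)_+.$$

For $m\in\{h,s\}$, apply Lemma 5 with $\tau=\frac m{m-1}\pi(x)$, so that $\xi\le2\varepsilon$. This gives
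$$\mathbb E\big[(m\pi_i-(m-1)z_i)_+\mid\ell_i=x\big]\le\frac{\pi(x)}{1-2\varepsilon}\cdot\frac ms\Big(\frac m{m-1}\Big)^{h-1}.$$
The last power is at most $1+2h/s$ for $m=s$, and at most $3$ for $m=h$. Also $1/s\le\varepsilon$ by (1). Therefore
$$\mathbb E[b_i\mid\ell_i=x]\le\frac{\pi(x)}{1-2\varepsilon}\Big(\frac1h+\frac5s\Big)\le\pi(x)\Big(\frac1h+7\varepsilon\Big).$$
It follows that
$$\mathrm{Opt}(\mathcal I)\ge(1-14\varepsilon)\frac{h-1}h\sum_i\mathbb E[\pi_i]=\Big(1-\frac{56}\Gamma\Big)\frac{nL}\Gamma\ge\frac{nL}{\Gamma+61}.\qquad∎$$

### 5.3 An Exact Lower Bound for Large Clusters

The bounds above ignore that founder sets must be disjoint, which is why they yield $\Gamma$ rather than $\Lambda$. We now remove this loss. Where the nearby mass is concentrated in a tiny ball, we use the function $\psi$ itself. Elsewhere, bursts are rare enough for Lemma 1 to suffice. We interpolate between the two bounds.

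Let $\rho_x=\min\{\rho\ge0:p(\bar B(x,\rho))\ge\frac23q_x\}$, which exists by (6). Scan the locations with $\rho_x<r_x/18$ by nondecreasing $\rho_x$. Declare $x$ a *hub* unless an earlier hub $c$ has $d(x,c)\le\frac15\max\{r_x,r_c\}$. Let $H$ be the set of hubs.

The *cores* $K_c=B(c,r_c/10)$, for $c\in H$, are disjoint, and $c$ is the nearest hub to every location in $K_c$. With $d(x,\emptyset)=\infty$, define
$$\phi_c(x)=\Big(1-\frac{10d(x,c)}{r_c}\Big)_+,\qquad\omega_x=1-\sum_{c\in H}\phi_c(x),\qquad u_x=\min\Big\{d(x,H),\frac{r_x}9\Big\}.$$
The function $u$ is 1-Lipschitz.

**Lemma 6.** *Every location $x$ satisfies the following.*

1. *If $x\in K_c$, then $u_x=d(x,c)$. If $x$ lies in no core, then $u_x\ge r_x/11$. In both cases $u_x\le\omega_xr_x/9$.*
2. $p(B(x,u_x/2))\le\frac23q_x$.

*Proof.* If $x\in K_c$, then $r_x\ge\frac9{10}r_c$. Hence $d(x,c)=\omega_xr_c/10\le\omega_xr_x/9$. If $x$ lies in no core, then $\omega_x=1$, and every hub $c$ satisfies $10d(x,c)\ge r_c\ge r_x-d(x,c)$. This proves part 1.

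For part 2, it suffices to show that $u_x\le2\rho_x$. This is immediate if $x$ is a hub or was not scanned. Otherwise, some hub $c$ with $\rho_c\le\rho_x$ rejected $x$. Write $\{x,c\}=\{y,z\}$ with $r_y\ge r_z$. The balls $\bar B(y,\rho_y)$ and $\bar B(z,\rho_z)$ each have mass at least $\frac23q_y$. If they were disjoint, (6) would give the contradiction
$$q_y\ge\frac23q_y\Big[\Big(1-\frac1{18}\Big)+\Big(1-\frac15-\frac1{18}\Big)\Big]>q_y.$$
So they intersect, and $d(x,c)\le\rho_x+\rho_c\le2\rho_x$. ∎

**Theorem 5.** *If $\Gamma\ge252h$, then $\mathrm{Opt}(\mathcal I)\ge\frac{s-1}s\cdot\frac{nL}\Lambda-O(\sqrt n)$.*

*Proof.* Since $\Gamma\ge504$, Lemma 3 applies with $\beta\le9/8$. Thus $\theta^*\le\frac94\theta_0$ and $\mu\le\frac98\cdot\frac{h-1}h\theta_0$. Let $\nu=8/h$, so that $1/q_x=\nu r_x$. Set
$$M_c=\max\{p(K_c),q_c\},\qquad\tau_c=\frac{\theta^*}{M_c},\qquad\kappa=\frac{27}2\nu\theta_0=\frac{54h}\Gamma,\qquad\lambda=10\nu\theta^*\le\frac{90h}\Gamma.$$
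Each function $\tau_c\phi_c$ is $\lambda$-Lipschitz, and $\lambda+3\kappa\le1$. We use the price
$$\pi(x)=\sum_{c\in H}\tau_c\phi_c(x)+\kappa u_x.$$

*Step 1: one cluster.* Fix a cluster with founders $F$ and diameter $\Delta$. Write $W=W(F)$ and $\phi_c(F)=\min_{i\in F}\phi_c(\ell_i)$. Take a member located at $x$ and a founder $i$ located at $y$. At most one $\phi_c(x)$ is positive, and $\sum_c\phi_c(F)\le1-\omega_y$. Therefore
$$\sum_c\tau_c\phi_c(x)\le\lambda\Delta+\sum_c\tau_c\phi_c(F)\le\lambda\Delta+(1-\omega_y)W+\sum_c\phi_c(F)(\tau_c-W)_+.\tag{7}$$

For any point $i$ located at $y$, let $b_i=\sum_G(\kappa u_y-\omega_yW(G))_+$, where $G$ ranges over the $h$-sets that contain $i$ and lie in $B(y,u_y/2)$. Either $u_y\le2\Delta$, or $F$ is one of these sets. In both cases,
$$\kappa u_x\le\kappa\Delta+\kappa u_y\le3\kappa\Delta+\omega_yW+b_i.\tag{8}$$

Add (7) and (8), average over the founders, and sum over members and clusters. By (2),
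$$\frac s{s-1}\sum_C\mathrm{lb}(C)\ge\sum_i\pi(\ell_i)-\frac sh\sum_ib_i-s\sum_{c\in H}\Psi_c,\tag{9}$$
where $\Psi_c=\sum_C\phi_c(F_C)\big(\tau_c-W(F_C)\big)_+$.

*Step 2: the expected bonuses.* If $\omega_y=0$, then $u_y=0$ and $b_i=0$. Otherwise, Lemma 6 gives
$$\frac{\kappa u_y}{\omega_y}\,p\big(B(y,u_y/2)\big)\le\frac{\kappa r_y}9\cdot\frac23q_y=\theta_0.$$
Lemma 1 with $g=h$ and $f=0$ then yields
$$\mathbb E[b_i\mid\ell_i=y]\le\kappa u_y\frac{\theta_0^{h-1}}{(h-1)!^2}=\frac{\kappa u_y}s.\tag{10}$$

Next fix a hub $c$, and let $Y_v=\{x:\phi_c(x)>v\}$. Then
$$\Psi_c=\int_0^1\sum_{C:\ F_C\text{ lies in }Y_v}\big(\tau_c-W(F_C)\big)_+\,dv.$$
The points in $Y_v$ form a Poisson process of rate $m=p(Y_v)\le M_c$, and founder sets are disjoint. By rescaling time, the sets among the first $\lfloor nm/P\rfloor$ points of this process contribute at most $\frac nP\psi(m\tau_c)$ in expectation. Each further point adds at most $\tau_c$, and the expected number of such points in the input is at most $\sqrt n+1$. Convexity and $\psi(0)=0$ give $\psi(m\tau_c)\le\frac m{M_c}\psi(\theta^*)$. Integrating over $v$,
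$$\mathbb E[\Psi_c]\le\frac nP\cdot\frac{\psi(\theta^*)}{M_c}\sum_xp_x\phi_c(x)+O(\sqrt n).\tag{11}$$

Substitute (10) and (11) into (9). Since $\theta^*-s\psi(\theta^*)=\mu$ and $\frac{h-1}h\kappa\ge12\nu\mu$,
$$\frac s{s-1}\mathrm{Opt}(\mathcal I)\ge\frac{n\mu}P\Big[\sum_{c\in H}\frac1{M_c}\sum_xp_x\phi_c(x)+12\nu\sum_xp_xu_x\Big]-O(\sqrt n).\tag{12}$$

*Step 3: comparison with the radii.* The core $K_c$ contains $\bar B(c,\rho_c)$, so it has positive mass. Let $\bar u$ be the $p$-weighted mean of $u_x=d(x,c)$ over $K_c$. By (6), both $p(K_c)(r_c-\bar u)$ and $q_c(r_c-\bar u)$ are at most $1/\nu$. Hence $1/M_c\ge\nu(r_c-\bar u)$, and
$$\frac1{M_c}\sum_xp_x\phi_c(x)\ge\nu\,p(K_c)(r_c-\bar u)\Big(1-\frac{10\bar u}{r_c}\Big)\ge\nu\,p(K_c)(r_c-11\bar u)\ge\nu\sum_{x\in K_c}p_x(r_x-12u_x).$$
Outside the cores, $12u_x\ge r_x$ by Lemma 6. The bracket in (12) is therefore at least $\nu\sum_xp_xr_x$. As $\nu\mu=4(h-1)/\Lambda$, the theorem follows. ∎

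### 5.4 The Optimal Ratio-of-Expectations

**Theorem 6.** *Let $2\le h\le s$.*

1. *$\Gamma-O(\log\Gamma)\le R(h,s)\le\mathrm{RoE}(\mathrm{Recruit})\le\max\{\Gamma,800\}+61$. In particular, $R(h,s)=\Theta(s^{1/(h-1)})$. All implied constants are absolute.*
2. *If $\Gamma\ge252h$, and in particular if $s\ge(126h)^{h-1}$, then $R(h,s)=\mathrm{RoE}(\mathrm{Recruit})=\Lambda(h,s)$.*
3. *For $h=2$ and every $s$,*
$$s-1+\sqrt{s(s-2)}\le R(2,s)\le\mathrm{RoE}(\mathrm{Recruit})\le2\max\{s,8\}.$$
*The first two inequalities are equalities for $s\ge252$.*

*Proof.* If $\Gamma\ge60$, then $s>h$ by (1), and the lower bound in part 1 follows from Theorem 1 and Lemma 3. Otherwise it follows from $R(h,s)\ge1$. The upper bound combines Theorems 2 and 4. If $\Gamma<800$, we apply Theorem 4 with the larger size bound at which $\Gamma$ equals $800$.

Part 2 combines Theorems 1, 2 and 5 with (1). Part 3 follows from Theorems 1–3, Lemma 2 and part 2; its lower bound is trivial for $s=2$. ∎

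**Remark 1 (Comparison with [7]).** DGreedy obeys quorum $2$, so its worst-case ratio is at least $\Lambda(2,s)$. This remains true if the offline solution may open singletons, since that only lowers the offline cost. Already $\Lambda(2,6)=5+\sqrt{24}>9.89$ exceeds the bound $8/(1-e^{-2})$ of [7, Theorem 3].

The discrepancy arises in the proof of [7, Lemma 5]. That proof gives a point probability $1/2$ of helping to open its cluster. It then uses the unconditional distribution of the neighboring arrival gaps after conditioning on this event. An offline solution needs only a $2/s$ fraction of the points as founders, and it can select them for their short gaps.

## 6 Extensions

### 6.1 Unequal Cluster Sizes

Theorems 2 and 4 were proved for arbitrary sizes in $[h,s]$. They therefore cover the full range of size vectors considered in [7].

**Corollary 1.** *For any prescribed sizes $s\ge n_1\ge\dots\ge n_k\ge h$, Recruit has ratio-of-expectations at most $\max\{\Gamma(h,s),800\}+61$.*

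By the equal-size case, no guarantee in terms of $h$ and the largest size can improve on this by more than an additive $O(\log\Gamma)$. For fixed $h$, no finite guarantee in terms of $n_1/n_k$ alone is possible.

### 6.2 Opening Clusters with a Single Point

The formal model of [7] also allows a point to open a cluster alone, which corresponds to $h=1$. An offline solution then never waits. With equal sizes it pays only $O(1)$, because fewer than $s|\mathcal X|$ points remain after it fills clusters with co-located points. With unequal sizes, it can be out of reach of every online algorithm.

**Proposition 1.** *For $h=1$, no online algorithm has a finite ratio-of-expectations, even with two locations, a known distribution and cluster sizes in $\{2,3\}$.*

*Proof.* Take two locations at distance $1$, each with probability $1/2$. Let two clusters have size $3$ and all others size $2$, with $n\ge10$. Every integer from $0$ to $n$, except $1$ and $n-1$, is the total size of some collection of clusters. The offline cost is thus zero unless some location receives exactly one point, in which case it is at most $2$. Hence $\mathrm{Opt}(\mathcal I)\le4n2^{-n}$.

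If an online algorithm has a pending point at the end of round $n-1$, it pays at least $1$. Otherwise, its only free place is in a nonempty cluster. The last point is at distance $1$ from a given member of that cluster with probability $1/2$. So $\mathcal A(\mathcal I)\ge1/2$. ∎

## 7 Conclusions and Future Work

The number of points that open a cluster governs how well online clustering with delays can perform. The optimal ratio is linear in the cluster size for pairs, and it becomes constant at a logarithmic quorum. For large clusters, a single location is the worst case and Recruit is exactly optimal.

Several questions remain. We did not optimize the constants, and the exact value of $R(2,s)$ is open for $s<252$, although our bounds differ by less than $2.1$ once $s\ge8$. For $\Gamma<252h$, an additive gap of $O(\log\Gamma)$ remains. It would also be interesting to find the optimal ratio for a given mixture of sizes, where an algorithm can choose which cluster to open after seeing how long its founders waited.
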